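# Tight Bounds on the Embedding Dimension of Iteration Efficient Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative double sketching algorithm of Wang et al. (2022) for least squares uses a sketch that applies one randomized Hadamard transform and then sums the rows, with random signs, in random buckets of equal size. They showed that $O(\epsilon^{-2}d\log^3(d/(\epsilon\delta)))$ buckets suffice to embed a $d$-dimensional subspace with distortion $\epsilon$ and failure probability $\delta$. We determine how far this bound can be improved. Let $\epsilon,\delta<1/4$, let $p=\log(1/\delta)$, and let the input and sketch sizes be powers of 2. The sketch size needed for a guarantee valid at every input size is, up to absolute constants,

$$\frac{d+p}{\epsilon^2}+\frac{(d+p)\,p}{\epsilon\log(e+\epsilon(d+p))}.$$

Thus the optimal size $O(d/\epsilon^2)$ suffices when $\delta\ge d^{-O(1)}$, while order $d^2/\log d$ is necessary for $\delta=e^{-d}$ and fixed $\epsilon$. Equal bucket sizes are essential: with ordinary CountSketch buckets, constant distortion can require order $d\log d/\log\log d$ rows. The upper bound follows from a norm inequality for random perfect matchings that has no logarithmic loss in the dimension.

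## 1. Introduction

Let $\mathbf A\in\mathbb R^{N\times d}$ have full column rank, let $\mathbf y\in\mathbb R^N$, and consider the problem

$$\min_{\mathbf x\in\mathbb R^d}\ \tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2. \tag{1}$$

Sketching algorithms for (1) work with $\mathbf S\mathbf A$, where $\mathbf S$ is a random $m\times N$ matrix. Their convergence is governed by the distortion

$$\Delta(\mathbf S,\mathbf U):=\|\mathbf U^\top\mathbf S^\top\mathbf S\mathbf U-\mathbf I_d\|,$$

where the columns of $\mathbf U$ form an orthonormal basis of the range of $\mathbf A$.

The iterative Hessian sketch (Pilanci & Wainwright, 2016) compresses only the Hessian. The iterative double sketching (IDS) algorithm of Wang et al. (2022) also compresses the gradient, with a sketch size that doubles at each iteration. To produce all these sketches cheaply, Wang et al. introduced the *iteration efficient* sketching matrices

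$$\hat{\mathbf S}_{m,N}:=(\mathbf I_m\otimes\mathbf 1_{N/m}^\top)\,\mathbf D_N\mathbf P_N,\qquad \check{\mathbf S}_{m,N}:=\hat{\mathbf S}_{m,N}\mathbf W_N\tilde{\mathbf D}_N. \tag{2}$$

Here $m\le N$ are powers of 2, $\mathbf W_N$ is the orthogonal Walsh-Hadamard matrix, $\mathbf P_N$ is a uniform permutation matrix, and $\mathbf D_N,\tilde{\mathbf D}_N$ are diagonal Rademacher matrices. The three random factors are independent. The matrix $\hat{\mathbf S}_{m,N}$ is a CountSketch in which each bucket receives exactly $N/m$ coordinates.

Wang et al. proved that $\Pr\{\Delta>\epsilon\}\le\delta$ holds for $\hat{\mathbf S}_{m,N}$ when $m\ge d(d+1)/(\delta\epsilon^2)$. For small $\epsilon,\delta$ and large $N$, this order is optimal among matrices with one nonzero entry per column (Li & Liu, 2022). For $\check{\mathbf S}_{m,N}$, their Theorem 4.2 gives the same guarantee, for every $N$, when

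$$m\ge\gamma\,\epsilon^{-2}d\,\log^3\!\big(e^2d/(\epsilon\delta)\big), \tag{3}$$

with an absolute constant $\gamma$. They left the finer embedding properties of these sketches open.

Two questions arise. The first is whether any logarithm of $d$ is needed in (3). If the Hadamard transform is followed by uniform row sampling, a factor $\log d$ is necessary (Tropp, 2011). The matrix Khintchine inequality behind (3) also loses logarithmic factors. The second question is the price of a small failure probability. A Gaussian sketch pays only an additive $\log(1/\delta)/\epsilon^2$, whereas (3) multiplies $d$ by a power of $\log(1/\delta)$.

This paper answers both questions with bounds that match up to absolute constants.

### 1.1. Our Contributions

Throughout, $\epsilon,\delta\in(0,1/4)$, and

$$p:=\log(1/\delta),\qquad q:=d+p,\qquad \Phi(d,\epsilon,\delta):=\frac{q}{\epsilon^2}+\frac{qp}{\epsilon\log(e+\epsilon q)}. \tag{4}$$

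We prove that $m\ge C\Phi$ suffices for $\check{\mathbf S}_{m,N}$, for every $N$. The guarantee holds simultaneously for the nested sketches of sizes $m,2m,\dots,N$, which is the form that IDS needs. Table 1 compares it with earlier bounds.

We prove that if $m\le c\Phi$, then the guarantee fails for some $N$. The first term of $\Phi$ is the known lower bound for all oblivious embeddings. The second term comes from an explicit subspace.

We also show that the equal bucket sizes in (2) change the answer. With independent hashing in their place, the embedding can fail with probability tending to one for $m$ of order $d\log d/\log\log d$.

*Table 1. Embedding bounds for one randomized Hadamard transform followed by hashing with one nonzero entry per column. Absolute constants are omitted.*

| Source | Buckets | Sketch size $m$ | Input size $N$ |
|---|---|---|---|
| Cartis et al. (2021), fixed $\epsilon,\delta$ | independent | $d$ suffices | $N\gtrsim d^3$ |
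| arXiv:2612.18422, Theorem 5.10 | independent | $\epsilon^{-2}(d+\log\frac m\delta)$ suffices | $N\gtrsim\epsilon^{-6}(d+\log\frac N\delta)\log^4\frac m\delta$ |
| Wang et al. (2022) | equal | $\epsilon^{-2}d\log^3\frac d{\epsilon\delta}$ suffices | every $N$ |
| Theorem 3.2 | equal | $\Phi$ suffices | every $N$ |
| Theorem 4.1 | equal | $\Phi$ is necessary | some $N$ |

### 1.2. Related Work

Randomized Hadamard transforms were introduced into dimension reduction by Ailon & Chazelle (2009). Bourgain et al. (2015) showed that hashing embeds incoherent subspaces with polylogarithmic oversampling. Cartis et al. (2021) removed the oversampling for very tall inputs, and the recent preprint in Table 1 weakens the requirement on $N$. Proposition 4.3 below shows that some such requirement is unavoidable for independent hashing. Nearly equal bucket sizes were also proposed by Chen et al. (2020).

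Other fast sketches have recently been studied at the optimal size. Heidary (2026) proves that SparseStack attains it with $O(\epsilon^{-1}\log(d/\delta))$ nonzero entries per column. Yang (2026) treats row sampling after two randomized Hadamard transforms. These results concern different distributions. The sketch (2) uses one transform followed by fewer than $N$ additions per vector.

Our upper bound starts from the division into light and heavy pairs that Kahn and Szemerédi used for random regular graphs (Friedman et al., 1989; see also Feige & Ofek, 2005). For a graph, heavy pairs are controlled by counting vertex subsets. For a general subspace, one must count the possible level sets of its vectors. Tikhomirov (2026) studies the entropy of level sets for sparse embeddings. We encode level sets by the perceptron argument of Novikoff (1962), which Zhang (2002) used for covering numbers. We then apply a second encoding through the matching itself, in the spirit of sample compression (Littlestone & Warmuth, 1986).

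Our lower bound uses the general theorem of Nelson & Nguyên (2014) for its first term. For the second, we combine the Hadamard example of Tropp (2011) with collisions inside the support of a flat vector. Such collisions also drive the lower bounds for feature hashing of Freksen et al. (2018).

## 2. Iteration Efficient Sketching as Repeated Matching

Fix $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns. Using the same random factors for all sizes, put

$$\mathbf V_n:=\check{\mathbf S}_{n,N}\mathbf U,\qquad n=m,2m,\dots,N.$$

Then $\mathbf V_N^\top\mathbf V_N=\mathbf I_d$, and $\mathbf V_{n/2}$ is obtained by adding consecutive pairs of rows of $\mathbf V_n$.

For a matrix $\mathbf V$ with rows $\mathbf v_1^\top,\dots,\mathbf v_n^\top$, where $n$ is even, define

$$\mathbf X(\mathbf V):=\sum_{\{i,j\}\in\mathcal M}\sigma_{ij}\,(\mathbf v_i\mathbf v_j^\top+\mathbf v_j\mathbf v_i^\top). \tag{5}$$

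Here $\mathcal M$ is a uniform perfect matching of $\{1,\dots,n\}$ and the $\sigma_{ij}$ are independent Rademacher signs, all independent of $\mathbf V$.

The law of $\mathbf V_n$ is invariant under signed row permutations, since these can be absorbed into $\mathbf D_N\mathbf P_N$. Consequently,

$$\mathbf V_{n/2}^\top\mathbf V_{n/2}-\mathbf V_n^\top\mathbf V_n\ \overset{d}{=}\ \mathbf X(\mathbf V_n), \tag{6}$$

jointly with $\|\mathbf V_n\|$ and the multiset of row norms of $\mathbf V_n$. The embedding error is the sum of these increments. We therefore need a sharp bound for one matching, together with control of the row norms at each size.

## 3. The Upper Bound

Our main tool is the following inequality, which makes no reference to the Hadamard transform.

**Theorem 3.1.** *Let $n$ be even. Let $\mathbf V\in\mathbb R^{n\times d}$ be non-random, with $\|\mathbf V\|\le1$ and $\max_i\|\mathbf v_i\|^2\le\mu\le1$. Suppose $\tau\ge1$ and $\max(d,\tau)\le\mu n$. Then, with probability at least $1-2e^{-\tau}$,*

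$$\|\mathbf X(\mathbf V)\|\le C\left(\sqrt\mu+\frac{\mu\tau}{\log(e+n\mu^{3/2})}\right),$$

*where $C$ is an absolute constant.*

If $\mathbf V$ has orthonormal columns, the condition $d\le\mu n$ is automatic. The matrix Khintchine inequality would give $\sqrt{\mu\log d}$ in place of $\sqrt\mu$.

For $\mathbf V=k^{-1/2}\mathbf I_d\otimes\mathbf 1_k$, the matrix $k\mathbf X(\mathbf V)$ is the randomly signed adjacency matrix of a random $k$-regular multigraph. In that case Theorem 3.1 gives the familiar $O(\sqrt k)$ bound. The theorem extends this bound from repeated coordinate vectors to arbitrary rows of small norm.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/4)$, and let $m\le N$ be powers of 2 with $m\ge C\Phi(d,\epsilon,\delta)$. For every non-random $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns,*

$$\Pr\Big\{\max_{n\in\{m,2m,\dots,N\}}\Delta(\check{\mathbf S}_{n,N},\mathbf U)>\epsilon\Big\}\le\delta .$$

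Note that

$$\log q\le\log(e+\epsilon q)+\log(1/\epsilon)\le2\epsilon^{-1}\log(e+\epsilon q). \tag{7}$$

Hence $\Phi=O(d/\epsilon^2)$ whenever $\delta\ge d^{-O(1)}$, and all three logarithms in (3) disappear.

We now apply this to IDS. Algorithm 3 of Wang et al. (2022) uses the sizes $m_t=2^tm_0$, with $m_{T^\dagger}=N$, and a switching index $T^\diamond$. Its sketches are

$$\mathbf S_t=\hat{\mathbf S}_{m_t,N}\quad(t\ge T^\diamond),\qquad \mathbf S_t=\hat{\mathbf S}_{m_t,m_{T^\diamond}}\mathbf W_{m_{T^\diamond}}\mathbf S_{T^\diamond}\quad(t<T^\diamond).$$

Signs and permutations are shared within each stage and independent between the stages.

**Corollary 3.3.** *Let $\epsilon,\delta\in(0,1/4)$. Suppose $m_{T^\diamond}\ge36d(d+1)/(\delta\epsilon^2)$ and $m_0\ge C\Phi(d,\epsilon,\delta)$ for a sufficiently large absolute constant $C$. Then, for each fixed $\mathbf U$ with $d$ orthonormal columns, with probability at least $1-\delta$ we have $\Delta(\mathbf S_t,\mathbf U)\le\epsilon$ for all $0\le t<T^\dagger$.*

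For fixed $\epsilon$ and $\delta$, Wang et al. take $m_0$ of order $d\log^3d$. They then apply a further subsampled Hadamard transform to obtain a Hessian sketch with order $d\log d$ rows. By Corollary 3.3, one can take $m_0=O(d)$ and use $\mathbf S_0$ itself as the Hessian sketch.

## 4. Lower Bounds

The next theorem shows that Theorem 3.2 cannot be improved in any of $d$, $\epsilon$ and $\delta$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon,\delta\in(0,1/4)$, and let $m\le c\,\Phi(d,\epsilon,\delta)$ be a power of 2. Then there are a power of two $N\ge m$ and a matrix $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns such that*

$$\Pr\{\Delta(\check{\mathbf S}_{m,N},\mathbf U)>\epsilon\}>\delta .$$

Thus $\check{\mathbf S}_{m,N}$ attains the Gaussian sketch size $O(q/\epsilon^2)$ uniformly in $N$ exactly when $p=O(\epsilon^{-1}\log(e+\epsilon q))$. For fixed $\epsilon$ and growing $d$, this means $\delta\ge d^{-O(1)}$. At $\delta=e^{-d}$ the required size is $\Theta(d^2/\log d)$, while a Gaussian sketch still needs only $O(d)$ rows.

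The main example in the proof has $N=2m$. The obstruction persists at larger compression ratios.

**Proposition 4.2.** *Let $\epsilon,\delta\in(0,1/4)$, let $m\ge2q$ and $k\ge2$ be powers of 2, and put $N=km$. If*

$$(20\epsilon m/q+k)\log(6q)\le p/2,$$

*then $\Pr\{\Delta(\check{\mathbf S}_{m,N},\mathbf U)>\epsilon\}>\delta$ for some $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns.*

Wang et al. observed that $\hat{\mathbf S}_{N,N}$ is orthogonal, and suggested that equal buckets may be preferable to CountSketch when $m$ is large. Together with Theorem 3.2, the following result shows that the advantage can be an unbounded factor in the sketch size.

**Proposition 4.3.** *Let $d\to\infty$, where $d$ and $m$ are powers of 2 with $d\le m\le d\log d/(5\log\log d)$. Let $N=2m$, and let $\mathbf U$ consist of the first $d$ columns of $\mathbf I_N$. If $\mathbf S$ is an ordinary $m\times N$ CountSketch independent of $\tilde{\mathbf D}_N$, then*

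$$\Pr\{\Delta(\mathbf S\mathbf W_N\tilde{\mathbf D}_N,\mathbf U)>1\}\to1 .$$

## 5. Discussion

We determined, up to absolute constants, the sketch size at which iteration efficient sketching is a subspace embedding for every input size. Some questions remain.

Our lower bound chooses $N$, and Proposition 4.2 covers compression ratios up to order $p/\log q$. For a prescribed and much larger $N$, the second term of $\Phi$ may be unnecessary. We have not determined the full dependence on $N$.

The constants in our upper bound are large, so the result does not prescribe a practical oversampling ratio. Finally, Corollary 3.3 simplifies IDS and reduces its Hessian sketch, but it does not change the $O(Nd)$ cost of the passes over the data.

## A. Proofs of Theoretical Results

### A.1. Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The letter $C$ denotes an absolute constant that may change between occurrences. Since $\delta<1/4$, we have $p>1$ and $q>2$. By concavity,

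$$\log(e+\theta u)\ge\theta\log(e+u),\qquad 0\le\theta\le1,\ u\ge0. \tag{8}$$

Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^d$ with $|\mathcal N|\le9^d$. Every symmetric $\mathbf X$ satisfies $\|\mathbf X\|\le2\max_{\mathbf z\in\mathcal N}|\mathbf z^\top\mathbf X\mathbf z|$. Therefore

$$\|\mathbf X(\mathbf V)\|\le4\max_{\mathbf x\in\mathbf V\mathcal N}\Big|\sum_{\{i,j\}\in\mathcal M}\sigma_{ij}x_ix_j\Big|. \tag{9}$$

We use two standard facts about a Rademacher vector $\boldsymbol\sigma$. For Euclidean vectors $\mathbf a_i$ and $r\ge2$, the Khintchine-Kahane inequality gives

$$\Big(\mathrm E\Big\|\sum_i\sigma_i\mathbf a_i\Big\|^r\Big)^{1/r}\le\sqrt r\,\Big(\sum_i\|\mathbf a_i\|^2\Big)^{1/2}. \tag{10}$$

If $\mathbf U$ has $d$ orthonormal columns, concentration for convex Lipschitz functions (see Tropp, 2011) gives

$$\Pr\{\|\mathbf U^\top\boldsymbol\sigma\|\ge\sqrt d+t\}\le e^{-t^2/8},\qquad t\ge0. \tag{11}$$

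### A.2. Proof of Theorem 3.1

The following is the only probabilistic property of the matching that we need.

**Lemma A.1.** *For every family $F$ of two-element subsets of $[n]$, we have $\Pr\{F\subset\mathcal M\}\le(e/n)^{|F|}$.*

*Proof.* The probability is zero unless the pairs are disjoint. In that case it equals $\prod_{l=1}^{|F|}(n-2l+1)^{-1}$. The numbers $n-2l+1$ are the $|F|$ largest factors of $(n-1)!!$, so the probability is at most $((n-1)!!)^{-2|F|/n}$. Since $l!\,(e/l)^l$ increases with $l$,

$$(n-1)!!=\frac{n!}{2^{n/2}(n/2)!}\ge(n/e)^{n/2}.\qquad\square$$

The next lemma handles the light pairs.

**Lemma A.2.** *Let $\|\mathbf V\|\le1$, $h>0$ and $\tau\ge1$. With probability at least $1-e^{-\tau}$, every $\mathbf x\in\mathbf V\mathcal N$ satisfies*

$$\Big|\sum_{\{i,j\}\in\mathcal M}\sigma_{ij}x_ix_j\mathbf 1_{\{|x_ix_j|\le h\}}\Big|\le C\left(\sqrt{\frac{d+\tau}n}+h(d+\tau)\right).$$

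*Proof.* Fix $\mathbf x$, denote the sum by $Y$, and let $0<\theta\le1/h$. We use $\cosh u\le1+u^2$ for $|u|\le1$, expand the product, and apply Lemma A.1:

$$\mathrm Ee^{\pm\theta Y}\le\mathrm E\prod_{\{i,j\}\in\mathcal M}(1+\theta^2x_i^2x_j^2)\le\prod_{i<j}\Big(1+\frac en\theta^2x_i^2x_j^2\Big)\le\exp\Big(\frac{e\theta^2}{2n}\Big).$$

By Markov's inequality and a union bound, with probability at least $1-e^{-\tau}$,

$$|Y|\le\frac{e\theta}{2n}+\frac{d\log9+\log2+\tau}{\theta}$$

for all $\mathbf x\in\mathbf V\mathcal N$. Take $\theta=\min(1/h,\sqrt{n(d+\tau)})$. $\square$

The heavy pairs are bounded without using the signs.

**Lemma A.3.** *Let $\|\mathbf V\|\le1$, $\max_i\|\mathbf v_i\|^2\le\mu\le1$ and $\tau\ge1$. Put $h=e^2/(n\sqrt\mu)$. With probability at least $1-e^{-\tau}$, every $\mathbf x=\mathbf V\mathbf z$ with $\|\mathbf z\|\le1$ satisfies*

$$\sum_{\{i,j\}\in\mathcal M}|x_ix_j|\mathbf 1_{\{|x_ix_j|>h\}}\le C\left(\sqrt\mu+\frac{\mu\tau}{\log(e+n\mu^{3/2})}\right).$$

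*Proof.* We sort the heavy pairs by the sizes of their two coordinates. We encode the larger endpoints directly, and use a few of the pairs to predict the smaller endpoints of the rest. A first moment bound then limits the number of correct predictions.

**Step 1: types of pairs.** For integers $a,s\ge0$, put

$$t_a=2^{-a}\sqrt\mu,\qquad w_{a,s}=t_at_{a+s}=\mu2^{-2a-s},\qquad\gamma_s=4^s\mu,\qquad g_{a,s}=\tfrac12\log(n\sqrt\mu\,w_{a,s}).$$

We have $|x_i|\le t_0$ for all $i$. Say that $i$ has *level* $a$ if $t_a/2<|x_i|\le t_a$. Call a pair of $\mathcal M$ *heavy* if $|x_ix_j|>h$. Order each heavy pair as $(i,j)$, breaking ties arbitrarily, so that $i$ has level $a$ and $j$ has level $a+s$ with $s\ge0$. We call $(a,s)$ its *type*. Such a pair satisfies $h<|x_ix_j|\le w_{a,s}$, so $g_{a,s}\ge1$.

If $\gamma_s>1$, then $|x_j|\le2^{1-s}|x_i|\le2\sqrt\mu\,|x_i|$. The pairs are disjoint and $\|\mathbf x\|\le1$, so all such pairs contribute at most $2\sqrt\mu$ in total.

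Call $(a,s)$ *admissible* if $\gamma_s\le1$ and $g_{a,s}\ge1$. Let $n_{a,s}$ be the number of heavy pairs of type $(a,s)$. It remains to bound $\sum w_{a,s}n_{a,s}$ over admissible types.

**Step 2: encoding the larger endpoints.** If $|\langle\mathbf v_i,\mathbf r\rangle|>t$ and $\eta$ is the sign of this inner product, then

$$\|\mathbf r-\eta(t/\mu)\mathbf v_i\|^2\le\|\mathbf r\|^2-t^2/\mu. \tag{12}$$

Start with $\mathbf r=\mathbf z$ and run stages $b=0,1,\dots$. In stage $b$, apply the update in (12) with $t=t_b/8$ for as long as some index permits it. Let $R_b$ be the multiset of the elements $(i,\eta)\in[n]\times\{\pm1\}$ used in that stage. By (12),

$$\sum_b4^{-b}|R_b|\le64. \tag{13}$$

The multisets $R_0,\dots,R_b$ determine the sum $\mathbf z_b$ of the vectors subtracted up to the end of stage $b$. They therefore determine

$$A_b:=\{i:|\langle\mathbf v_i,\mathbf z_b\rangle|>3t_b/8\}.$$

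Since $\|\mathbf x-\mathbf V\mathbf z_b\|_\infty\le t_b/8$, the set $A_b$ contains every index of level $b$. It is also contained in $\{i:|x_i|>t_b/4\}$. Thus

$$\sum_bt_b^2|A_b|\le\sum_i\sum_{b:\,t_b<4|x_i|}t_b^2\le22. \tag{14}$$

**Step 3: predicting the smaller endpoints.** For each $s$ with $\gamma_s\le1$, restart from $\mathbf r=\mathbf z$ and run stages $b=0,1,\dots$. In stage $b$, look for an unused heavy pair $(i,j)$ of type $(b,s)$ with $|\langle\mathbf v_j,\mathbf r\rangle|>t_{b+s}/4$. If there is one, mark it as used and apply (12) with $\mathbf v_j$ and $t=t_{b+s}/4$. The stage ends when no such pair remains.

Record the used pairs and their signs as a set

$$Q_{b,s}\subset A_b\times[n]\times\{\pm1\}.$$

Again by (12),

$$\sum_b4^{-b}|Q_{b,s}|\le16\cdot4^s. \tag{15}$$

The sets $Q_{0,s},\dots,Q_{a,s}$ determine the sum $\mathbf y$ of the vectors subtracted up to the end of stage $a$. We have $\|\mathbf y\|=\|\mathbf z-\mathbf r\|\le2$. Hence

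$$B:=\{j:|\langle\mathbf v_j,\mathbf y\rangle|>t_{a+s}/4\}\quad\text{satisfies}\quad|B|\le64/t_{a+s}^2. \tag{16}$$

Let $H$ be the set of unused heavy pairs of type $(a,s)$. Each $(i,j)\in H$ has $|x_j|>t_{a+s}/2$ and $|x_j-\langle\mathbf v_j,\mathbf y\rangle|\le t_{a+s}/4$. Therefore

$$H\subset A_a\times B,\qquad n_{a,s}=|Q_{a,s}|+|H|.$$

**Step 4: a first moment bound.** We now define a family of objects that depends on neither $\mathbf z$ nor $\mathcal M$. Fix an admissible $(a,s)$ and write $g=g_{a,s}$. A *certificate* of this type consists of

- finite multisets $R_0,\dots,R_a$ in $[n]\times\{\pm1\}$, which define $A_0,\dots,A_a$ as in Step 2;
- sets $Q_{b,s}\subset A_b\times[n]\times\{\pm1\}$ for $b\le a$, which define $\mathbf y$ and $B$ as in Step 3;
- a set $H\subset A_a\times B$.

We require that $\|\mathbf y\|\le2$, and that the pairs listed in $Q_{0,s},\dots,Q_{a,s},H$ are distinct two-element sets. The certificate is *present* if all these pairs belong to $\mathcal M$. For every $\mathbf z$, Steps 2 and 3 produce a present certificate.

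Put $\xi_b=\mu/(nt_b^2)^2$. For $b\le a$ we have $nt_b^2\ge nw_{a,s}\ge e^2$, so $\xi_b\le1/2$. Define the score of a certificate by

$$\Gamma:=g|H|-\frac{64e^{g+1}|A_a|}{nt_{a+s}^2}-\sum_{b\le a}\Big(|Q_{b,s}|\log\frac1{\gamma_s}+2e\gamma_s|A_b|+|R_b|\log\frac1{\xi_b}+4n\xi_b\Big).$$

By Lemma A.1,

$$\mathrm E\sum_{\text{present}}e^\Gamma\le\sum_{\text{certificates}}e^\Gamma\,(e/n)^{|H|+\sum_b|Q_{b,s}|}\le1. \tag{17}$$

To see the last inequality, sum first over $H$, then over the $Q_{b,s}$, and then over the $R_b$. The three sums are bounded by

$$\sum_H\Big(\frac{e^{g+1}}n\Big)^{|H|}\le\exp\Big(\frac{e^{g+1}|A_a||B|}n\Big)\le\exp\Big(\frac{64e^{g+1}|A_a|}{nt_{a+s}^2}\Big),$$

$$\sum_{Q_{b,s}}\Big(\frac{e\gamma_s}n\Big)^{|Q_{b,s}|}\le\exp(2e\gamma_s|A_b|),\qquad\sum_{R_b}\xi_b^{|R_b|}=(1-\xi_b)^{-2n}\le\exp(4n\xi_b).$$

Each right side cancels the corresponding term of $\Gamma$.

We have $\sum_{a,s\ge0}e^{-a-s-1}<1$. By (17) and Markov's inequality, with probability at least $1-e^{-\tau}$, every present certificate of every admissible type has $\Gamma\le\tau+a+s+1$. On this event, using $g_{a,s}\ge1$, we obtain for all $\mathbf z$ that

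$$\begin{aligned}
n_{a,s}\le{}&\frac{\tau+a+s+1}{g_{a,s}}+\frac{64e^{g_{a,s}+1}|A_a|}{nt_{a+s}^2}\\
&+\sum_{b\le a}\Big(|Q_{b,s}|\log\frac e{\gamma_s}+2e\gamma_s|A_b|\Big)+\sum_{b\le a}\Big(\frac{|R_b|}{g_{a,s}}\log\frac1{\xi_b}+4n\xi_b\Big).
\end{aligned} \tag{18}$$

**Step 5: summation.** We multiply each of the four terms in (18) by $w_{a,s}$ and sum over admissible types.

*First term.* If an admissible type exists, then $n\mu^{3/2}\ge e^2$. The definition of $g_{a,s}$ then gives

$$\log(e+n\mu^{3/2})\le2\log(n\mu^{3/2})\le2(2+2a+s)\,g_{a,s}.$$

Since $w_{a,s}=\mu2^{-2a-s}$, the contribution is at most $C\mu\tau/\log(e+n\mu^{3/2})$.

*Second term.* We have

$$\frac{w_{a,s}\,e^{g_{a,s}}}{nt_{a+s}^2}=\frac{t_a^2\,e^{g_{a,s}}}{nw_{a,s}}=\sqrt\mu\,t_a^2e^{-g_{a,s}}.$$

For fixed $a$, the admissible values of $e^{-g_{a,s}}$ are at most 1 and form a geometric progression with ratio $\sqrt2$. By (14), the contribution is at most $C\sqrt\mu$.

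*Third term.* We have $\sum_{a\ge b}w_{a,s}=\frac43\,2^{-s}t_b^2$. By (14) and (15), the contribution is at most

$$C\sum_{s:\gamma_s\le1}\mu2^s\log\frac e{\gamma_s}=C\sqrt\mu\sum_{s:\gamma_s\le1}\sqrt{\gamma_s}\,\log\frac e{\gamma_s}\le C\sqrt\mu .$$

*Fourth term.* Since $2^s\le\mu^{-1/2}$, we have $nt_b^2=4^{a-b}2^snw_{a,s}\le4^{a-b}e^{2g_{a,s}}/\mu$. Hence

$$\log(1/\xi_b)\le3\log(1/\mu)+4g_{a,s}+3(a-b)\le4g_{a,s}(1+a-b)\log(e/\mu).$$

By (13), the part containing $|R_b|$ contributes at most $C\mu\log(e/\mu)\le C\sqrt\mu$. The remaining part contributes at most

$$C\sum_{b:\,nt_b^2\ge1}t_b^2\,n\xi_b=C\mu\sum_{b:\,nt_b^2\ge1}\frac1{nt_b^2}\le C\mu .$$

Adding these bounds proves the lemma. $\square$

*Proof of Theorem 3.1.* Use Lemmas A.2 and A.3 in (9), with $h=e^2/(n\sqrt\mu)$. Since $d+\tau\le2\mu n$, the bound in Lemma A.2 is at most $C\sqrt\mu$. $\square$

### A.3. Proof of Theorem 3.2

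Let $\mathbf v_1,\dots,\mathbf v_N$ be the rows of $\mathbf V:=\mathbf W_N\tilde{\mathbf D}_N\mathbf U$. Each has the law of $N^{-1/2}\mathbf U^\top\boldsymbol\sigma$. Let $\mathbf s_1,\dots,\mathbf s_n$ be the rows of $\mathbf V_n=\hat{\mathbf S}_{n,N}\mathbf V$, and put $k=N/n$.

We need two estimates of the row norms. A crude one suffices when $n$ is very large.

**Lemma A.4.** *For $\tau\ge2$, with probability at least $1-e^{-\tau}$,*

$$\max_b\|\mathbf s_b\|^2\le e^2d(\tau+\log n)^2/n.$$

*Proof.* Condition on $\mathbf P_N$ and let $r\ge2$. Apply (10) to $\mathbf D_N$, then Minkowski's inequality, and then (10) to $\tilde{\mathbf D}_N$. This gives

$$(\mathrm E\|\mathbf s_b\|^r)^{2/r}\le rk\,(\mathrm E\|\mathbf v_1\|^r)^{2/r}\le r^2d/n.$$

Take $r=\tau+\log n$, and use Markov's inequality and a union bound. $\square$

For smaller $n$, we allow some long rows and bound their total mass.

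**Lemma A.5.** *There is an absolute constant $K\ge10$ such that the following holds. If $n\le q^8$ and $1\le\tau\le10q$, then with probability at least $1-2e^{-\tau}$,*

$$\sum_b\|\mathbf s_b\|^2\,\mathbf 1_{\{\|\mathbf s_b\|^2>Kq/n\}}\le\frac{Cq\tau}{n\log(e+q)}.$$

*Proof.* **Truncation.** Let $C_0\ge4$ be a large absolute constant, and put

$$\mu_0=C_0q/N,\qquad\mu=k\mu_0=C_0q/n,\qquad\Lambda=\log(C_0q)\ge\log(e+q).$$

Write $\mathbf V=\mathbf V'+\mathbf V''$, where $\mathbf V''$ keeps the rows with $\|\mathbf v_i\|^2>\mu_0$ and is zero elsewhere. Write $\mathbf s_b=\mathbf s_b'+\mathbf s_b''$ accordingly. By (10), (11) and the Cauchy-Schwarz inequality,

$$\mathrm E\sum_b\|\mathbf s_b''\|^2=\mathrm E\|\mathbf V''\|_F^2\le4q\exp\big(-(\sqrt{C_0}-1)^2q/16\big)\le e^{-18q}$$

for large enough $C_0$. Thus $\max_b\|\mathbf s_b''\|^2\le1/n\le\mu$, except with probability at most $q^8e^{-18q}\le e^{-\tau}$.

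For the estimate of the $\mathbf s_b'$, we condition on $\tilde{\mathbf D}_N$. Note that $\|\mathbf V'\|\le1$.

**One bucket with independent entries.** Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$ be independent uniformly chosen rows of $\mathbf V'$ with independent signs, and let $\mathbf u_l=\sum_{i\le l}\boldsymbol\zeta_i$. Put $Y_l=(\|\mathbf u_l\|^2+\mu)^{1/2}$. Concavity of the square root gives

$$Y_l\le Y_{l-1}+Z_l+\frac{\mu_0}{2\sqrt\mu},\qquad Z_l:=\frac{\langle\mathbf u_{l-1},\boldsymbol\zeta_l\rangle}{Y_{l-1}}.$$

Hence $\|\mathbf u_k\|\le\frac32\sqrt\mu+Z$, where $Z=\sum_lZ_l$.

Given the past, $Z_l$ is symmetric, satisfies $|Z_l|\le\sqrt{\mu_0}$, and has variance at most $1/N$. The function $(\cosh u-1)/u^2$ increases for $u>0$. So, for $0\le\lambda\sqrt{\mu_0}\le\Lambda$,

$$\mathrm E(e^{\lambda Z_l}\mid\text{past})\le1+\frac{\lambda^2(\cosh\Lambda-1)}{N\Lambda^2}\le\exp\Big(\frac{\lambda^2\mu_0}{2\Lambda^2}\Big),$$

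where we used $e^\Lambda=N\mu_0$. For $0\le u\le\sqrt k$, the choice $\lambda=u\Lambda/\sqrt\mu$ yields

$$\Pr\{Z>u\sqrt\mu\}\le e^{-u^2\Lambda+u^2/2}\le e^{-u^2\Lambda/2}.$$

For $u>\sqrt k$, this probability is zero.

Define the convex function $f(\mathbf u)=(\|\mathbf u\|/\sqrt\mu-6)_+^2$. The tail bound gives $\Pr\{f(\mathbf u_k)>t\}\le e^{-8\Lambda}e^{-\Lambda t/2}$ for $t\ge0$. Integrating, we obtain

$$\mathrm Ee^{\Lambda f(\mathbf u_k)/4}\le1+e^{-8\Lambda}\le1+1/n. \tag{19}$$

**From independent entries to a permutation.** We use a convex comparison in the spirit of Hoeffding (1963). Draw $I_1,\dots,I_N$ independently and uniformly from $[N]$. Let $T$ be the set of positions whose value occurs exactly once. Extend the map $i\mapsto I_i$ on $T$ to a permutation $\pi$, chosen uniformly among all extensions. By invariance under relabeling of the values, $\pi$ is uniform and independent of $T$. Also,

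$$\kappa:=\Pr\{i\in T\}=(1-1/N)^{N-1}\ge1/e.$$

Let $\boldsymbol\sigma$ be an independent Rademacher vector. Put $\sigma_i'=\sigma_i$ for $i\in T$, and use fresh independent signs for $i\notin T$. The vectors $\sigma_i'\mathbf v'_{I_i}$ are then independent copies of $\boldsymbol\zeta_1$, and

$$\mathrm E(\sigma_i'\mathbf v'_{I_i}\mid\pi,\boldsymbol\sigma)=\kappa\,\sigma_i\mathbf v'_{\pi(i)}.$$

Jensen's inequality and (19) now give

$$\mathrm E\exp\Big(\frac\Lambda4\sum_bf(\kappa\mathbf s_b')\Big)\le(1+1/n)^n\le e.$$

Thus $\sum_bf(\kappa\mathbf s_b')\le8\tau/\Lambda$ with probability at least $1-e^{-\tau}$.

Finally, if $\|\mathbf s_b\|>40\sqrt\mu$ and $\|\mathbf s_b''\|\le\sqrt\mu$, then

$$\frac{\kappa\|\mathbf s_b'\|}{\sqrt\mu}-6\ge\frac{\|\mathbf s_b\|}{5\sqrt\mu}.$$

These rows therefore have total squared norm at most $200\mu\tau/\Lambda$. Take $K=1600C_0$. $\square$

*Proof of Theorem 3.2.* We may assume $m\ge Kq$. Put

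$$\psi:=\sqrt{\frac qm}+\frac{qp}{m\log(e+q\sqrt{q/m})}.$$

Let $n=2^jm\le N$ with $j\ge1$, and let $\tau=p+j+2$. We claim that, with probability at least $1-4e^{-\tau}$,

$$\|\mathbf V_n\|>2\qquad\text{or}\qquad\|\mathbf V_{n/2}^\top\mathbf V_{n/2}-\mathbf V_n^\top\mathbf V_n\|\le C(j+3)2^{-j/2}\psi. \tag{20}$$

By (6), it suffices to bound $\|\mathbf X(\mathbf V_n)\|$, conditionally on $\mathbf V_n$, when $\|\mathbf V_n\|\le2$.

*Case $n\le q^8$.* Here $j\le8\log_2q$, so $\tau\le10q$. Call a row long if its squared norm exceeds $Kq/n$. Let $\bar{\mathbf V}$ be $\mathbf V_n$ with the long rows set to zero.

A pair containing a long row contributes to (5) a matrix of norm at most twice the squared norm of its longer row. On the event of Lemma A.5, it follows that

$$\|\mathbf X(\mathbf V_n)-\mathbf X(\bar{\mathbf V})\|\le\frac{Cq\tau}{n\log(e+q)}.$$

Theorem 3.1 applies to $\bar{\mathbf V}/2$ with $\mu=Kq/n\le1$, because $\max(d,\tau)\le Kq$. Since $q\le n$, the two bounds together give

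$$\|\mathbf X(\mathbf V_n)\|\le C\left(\sqrt{\frac qn}+\frac{q\tau}{n\log(e+q\sqrt{q/n})}\right).$$

Now (20) follows from $\tau\le(j+3)p$ and (8) with $\theta=2^{-j/2}$.

*Case $n>q^8$.* On the event of Lemma A.4, apply Lemma A.2 to $\mathbf V_n/2$ with $h=e^2d(\tau+\log n)^2/n$. No pair is heavy, so (9) gives

$$\|\mathbf X(\mathbf V_n)\|\le C\left(\sqrt{\frac{d+\tau}n}+\frac{d(d+\tau)(\tau+\log n)^2}n\right).$$

In the first term, $d+\tau\le(j+3)q$. Since $j\le\log_2n$, the second term is at most

$$\frac{Cq^4\log^3n}n\le C\sqrt{\frac qn}\,n^{-1/16}\log^3n\le C\sqrt{\frac qn}.$$

This proves (20) in the second case.

The failure probabilities sum to at most $\sum_{j\ge1}4e^{-p-j-2}<\delta$. The bounds in (20) sum to at most $C_1\psi$, for an absolute constant $C_1$. Suppose $C_1\psi\le\epsilon$. Starting from $\mathbf V_N^\top\mathbf V_N=\mathbf I_d$, downward induction on $n$ shows that $\|\mathbf V_n^\top\mathbf V_n-\mathbf I_d\|\le\epsilon$ at every size. At each step, this bound excludes the first alternative in (20).

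It remains to check that $C_1\psi\le\epsilon$. Suppose $m\ge\theta^{-4}\Phi$ with $0<\theta<1$, and put $y=q\sqrt{q/m}$. Then

$$\sqrt{q/m}\le\theta^2\epsilon,\qquad qp/m\le\theta^4\epsilon\log(e+\epsilon q).$$

If $y^2\le\theta^2\epsilon q$, then $qp/m\le y^2/q\le\theta^2\epsilon$. Otherwise, (8) gives

$$\log(e+y)\ge\theta\log(e+\sqrt{\epsilon q})\ge\tfrac\theta2\log(e+\epsilon q).$$

In both cases $\psi\le3\theta^2\epsilon$. A sufficiently small absolute $\theta$ completes the proof. $\square$

### A.4. Proof of Corollary 3.3

Theorem 4.1 of Wang et al. (2022) gives

$$\Pr\{\Delta(\hat{\mathbf S}_{m,N},\mathbf U)>\epsilon/3\}\le\frac{9d(d+1)}{m\epsilon^2}.$$

Summing over the doubling sizes, all first-stage sketches have distortion at most $\epsilon/3$, except with probability at most $\delta/2$.

Multiplying $\mathbf S_{T^\diamond}$ on the left by an independent Rademacher diagonal changes neither its law nor its Gram matrix. We may therefore represent the second-stage sketches jointly as $\check{\mathbf S}_{m_t,m_{T^\diamond}}\mathbf S_{T^\diamond}$.

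Condition on a value of $\mathbf S_{T^\diamond}$ with distortion at most $\epsilon/3$. Apply Theorem 3.2, with parameters $\epsilon/3$ and $\delta/2$, to an orthonormal basis of the range of $\mathbf S_{T^\diamond}\mathbf U$. This is allowed because $\Phi(d,\epsilon/3,\delta/2)\le C\Phi(d,\epsilon,\delta)$ by (8). The composed sketches have distortion at most $(1+\epsilon/3)^2-1\le\epsilon$. $\square$

### A.5. Proof of Theorem 4.1

Let $\ell$ be the largest power of 2 not exceeding $\max(d,p/4)$. Then $q/10\le\ell\le q$. We first find a subspace whose Hadamard image is likely enough to contain a sparse flat vector.

**Lemma A.6.** *Let $N\ge4\ell$ be a power of 2. Put $\nu=N/\ell$ and $\mathbf x=\nu^{-1/2}\mathbf 1_\nu\otimes\mathbf e_1\in\mathbb R^N$. Suppose*

$$\Pr\big\{\big|\|\hat{\mathbf S}_{m,N}\mathbf x\|^2-1\big|>\epsilon\big\}\ge e^{-p/2}. \tag{21}$$

*Then $\Pr\{\Delta(\check{\mathbf S}_{m,N},\mathbf U)>\epsilon\}>\delta$ for some $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns.*

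*Proof.* Let $\mathbf u=\ell^{-1/2}\mathbf e_1\otimes\mathbf 1_\ell$, which is supported on the first $\ell$ coordinates. Since $\mathbf W_N=\mathbf W_\nu\otimes\mathbf W_\ell$, we have $\mathbf W_N\mathbf u=\mathbf x$.

If $\ell\le d$, let $\mathbf U$ consist of the first $d$ coordinate vectors. The range of $\tilde{\mathbf D}_N\mathbf U$ then always contains $\mathbf u$. If $\ell>d$, then $\ell\le p/4$, and we take any $\mathbf U$ whose range contains $\mathbf u$. In this case $\tilde{\mathbf D}_N\mathbf u=\mathbf u$ with probability $2^{-\ell}\ge e^{-p/4}$.

In both cases, the unit vector $\mathbf x$ lies in the range of $\mathbf W_N\tilde{\mathbf D}_N\mathbf U$ with probability at least $e^{-p/4}$. This event is independent of $\hat{\mathbf S}_{m,N}$. The failure probability is therefore at least $e^{-3p/4}>\delta$. $\square$

*Proof of Theorem 4.1.* We use the following result of Nelson & Nguyên (2014). There is an absolute $c_0>0$ such that, for $\epsilon,\delta<1/3$, any random $m\times N$ matrix with $\Pr\{\Delta>\epsilon\}\le\delta$ on every $d$-dimensional subspace has

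$$m\ge c_0\min(N,q/\epsilon^2).$$

Put $L=\log(e+\epsilon q)$, and let $C_2\ge1$ be a large absolute constant. If $p\le C_2L/\epsilon$, then $\Phi\le(1+C_2)q/\epsilon^2$. The cited result, with $N$ large and $c<c_0/(1+C_2)$, then proves the theorem.

Assume from now on that $p>C_2L/\epsilon$. Then $\Phi\le2qp/(\epsilon L)$. By (7), we can choose $C_2$ so that

$$e^{-p/2}\le1/(64q). \tag{22}$$

It suffices to verify (21) for a suitable $N$.

*Case $m<2\ell$.* Take $N=4\ell$, so that $\mathbf x$ has four nonzero entries. Two specified ones share a bucket with probability $(N/m-1)/(N-1)\ge1/(4q)$. Given any such placement,

$$\|\hat{\mathbf S}_{m,N}\mathbf x\|^2-1=\tfrac12\sum\sigma_i\sigma_j,$$

where the sum is over colliding pairs in the support. Its second moment is at least $1/4$. At least one of the 16 sign patterns therefore gives absolute value at least $1/2$. By (22), this proves (21).

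*Case $m\ge2\ell$.* Take $N=2m$. The buckets form a uniform perfect matching, and $\nu=2m/\ell\ge4$ is a power of 2. Put $j=\lfloor\epsilon\nu/2\rfloor+1$. Then $j\le\nu/4$ and $4j/\nu>2\epsilon$.

Suppose at least $j$ buckets lie inside the support of $\mathbf x$. Choose $j$ of them and condition on all other signs. If the two signs agree in each chosen bucket, these buckets contribute $4j/\nu$ to $\|\hat{\mathbf S}_{m,N}\mathbf x\|^2$. If the signs disagree in each, they contribute zero. Both events have probability $2^{-j}$, and at least one of them gives error greater than $\epsilon$.

To find such buckets, expose $\nu/4$ pairs one at a time, each time revealing the partner of an unexposed support point. At every step, more than $\nu/2$ other support points remain unexposed. The partner therefore lies in the support with conditional probability at least $\nu/(2N)=1/(2\ell)$.

Form $j$ consecutive groups of $b=\lfloor\nu/(4j)\rfloor\ge1$ steps. Given the past, each group finds a bucket inside the support with probability at least

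$$1-e^{-b/(2\ell)}\ge\tfrac12\min\big(1,b/(2q)\big).$$

The left side of (21) is thus at least

$$\Big(\tfrac14\min\big(1,b/(2q)\big)\Big)^j. \tag{23}$$

If $\epsilon\nu<2$, then $j=1$. The quantity (23) is at least $1/(8q)$, which suffices by (22).

If $\epsilon\nu\ge2$, then $j\le\epsilon\nu$ and $b\ge\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. So (23) is at least $(64(e+\epsilon q))^{-j}\ge e^{-6Lj}$. Finally, $m\le c\Phi\le2cqp/(\epsilon L)$ gives

$$6Lj\le6L\epsilon\nu\le\frac{120L\epsilon m}q\le240cp\le\frac p2$$

for $c\le1/480$. This proves (21). $\square$

### A.6. Proof of Proposition 4.2

We apply Lemma A.6, noting that $N\ge4q\ge4\ell$ and $\nu=km/\ell\ge2k$. Put $j=\lfloor2\epsilon\nu/k^2\rfloor+1$. Then

$$jk\le2\epsilon\nu/k+k\le\min(\nu,\ 20\epsilon m/q+k).$$

The first $j$ buckets lie inside the support of $\mathbf x$ with probability

$$\binom{\nu}{jk}\Big/\binom N{jk}\ge(e\ell)^{-jk}.$$

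If all their signs are positive, they contribute $jk^2/\nu>2\epsilon$ to $\|\hat{\mathbf S}_{m,N}\mathbf x\|^2$. With a fixed alternating sign pattern, they contribute zero. Given the placement and the other signs, one of these two patterns has error greater than $\epsilon$. The left side of (21) is therefore at least

$$(2e\ell)^{-jk}\ge(6q)^{-jk}\ge e^{-p/2}.\qquad\square$$

### A.7. Proof of Proposition 4.3

Since $\mathbf W_N=\mathbf W_{N/d}\otimes\mathbf W_d$, the rows of $\mathbf W_N\tilde{\mathbf D}_N\mathbf U$ consist of $d$ mutually orthogonal vectors, each repeated $N/d$ times. Each has squared norm $d/N$.

When $2m$ balls are thrown independently into $m$ bins, the largest load is

$$J=(1+o_P(1))\frac{\log m}{\log\log m};$$

see Raab & Steger (1998). Given the loads, the contents of the first fullest bucket form a uniform $J$-subset of $[N]$. The corresponding rows are mutually orthogonal with conditional probability at least $1-J^2/d$, which tends to 1 in probability.

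On that event, $\mathbf S\mathbf W_N\tilde{\mathbf D}_N\mathbf U$ has a row of squared norm

$$\frac{Jd}{2m}\ge\frac52-o_P(1).$$

Its squared operator norm therefore exceeds 2 with probability tending to one, and then the distortion exceeds 1. $\square$
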